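# The price of a canonical classification tree: symmetry can double the Lipschitz distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazewinkel proved that single link clustering gives a hierarchy at minimal Lipschitz distance from a given finite metric. Single link is also continuous and independent of the labelling of the data, so for hierarchies these properties cost nothing. I show that for general tree metrics either property alone can force the optimal distortion $c$ up to order $c^2$, which doubles the Lipschitz distance. On $n$ points the factor lost can be of order $n^{1/3}$. The exponent 2 is exact in two senses: every finite metric has an isometry-invariant tree of distortion $O(c^2)$, and along every path of metrics with optimum at most $c$, trees of distortion $O(c^2)$ can be chosen continuously. For a method that is label-independent and continuous on all metrics at once, I obtain the weaker bound $O(c^3)$.

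*Mathematics Subject Classification:* 05C05, 54E35, 62H30.

*Key words & phrases:* classification tree, tree metric, Lipschitz distance, distortion, single link clustering, Buneman tree, equivariance, continuous selection.

## 1. The problem and the results.

### 1.1. Tree metrics and Lipschitz distance

Throughout, $M$ is a finite set with at least two points, and metrics are positive on pairs of distinct points. A *tree metric* $t$ on $M$ is one induced by a finite tree $T\supseteq M$ with positive edge lengths. Vertices outside $M$ are allowed. I regard $T$ as a geodesic space, write $t$ for its distance as well, and write $[x,y]_t$ for its segments.

The *distortion* between $t$ and a metric $d$ is

$$D(t,d)=\max_{x\ne y}\frac{t(x,y)}{d(x,y)}\cdot\max_{x\ne y}\frac{d(x,y)}{t(x,y)}. \tag{1.1.1}$$

Its logarithm is the *Lipschitz distance* of [6, section 4]. Let $c(d)$ be the minimum of $D(t,d)$ over all tree metrics. It is attained because the four-point condition is closed, and it is continuous in $d$. A *$c$-tree* for $d$ is a tree metric with $d\le t\le cd$.

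A *method* assigns a tree metric $F(d)$ to every finite metric $d$. It is *equivariant* if it commutes with relabelling the points. In that case $F(d)$ is invariant under all isometries of $d$. Conversely, choosing one invariant tree for each isometry class defines an equivariant method.

How close to $c(d)$ can an equivariant method come, or a continuous one?

**1.2. Theorem.** *For every integer $k\ge1$ the following exist on a set of $12k^3$ points.*

*(a) A metric $d$ with $c(d)\le 2k+1$, and an isometric involution of $d$, such that every tree metric $\tau$ invariant under the involution has $D(\tau,d)\ge 2k^2/3$.*

*(b) A continuous path of metrics $d_s$, all with $c(d_s)\le2k+1$, such that every continuous path of tree metrics $\tau_s$ has $D(\tau_s,d_s)\ge2k^2/3$ for some $s$.*

As functions of the optimal distortion, both bounds are sharp up to a constant factor.

**1.3. Theorem.** *(a) Every finite metric $d$ has a tree metric $\tau$, invariant under all isometries of $d$, with $D(\tau,d)\le6000\,c(d)^2$.*

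*(b) Let $d_s$, $0\le s\le1$, be a continuous path of metrics on $M$ with $c(d_s)\le c$. There is a continuous path of tree metrics $\tau_s$ with $D(\tau_s,d_s)\le 6000\,c^2$.*

Thus if the nearest tree is at Lipschitz distance $\delta$, the best guarantee for an equivariant method is $2\delta+O(1)$. For $n=12k^3$ points, the worst ratio of the invariant optimum to $c(d)$ is at least of order $n^{1/3}$. It is at most of order $n^{1/2}$, by 1.3(a) and because single link has distortion at most $n-1$.

For continuity on the whole space of metrics my upper bound does not match the lower bound.

**1.4. Theorem.** *There is a method $F$ that is continuous, equivariant and homogeneous, fixes every tree metric, and satisfies $D(F(d),d)\le576\,c(d)^3$ for all finite metrics $d$.*

Theorems 1.3 and 1.4 are existence statements, and nothing is claimed about running time.

## 2. Motivation and earlier work.

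Continuity and independence of labels are among the requirements that Jardine and Sibson [7] place on a clustering method. Single link has both. By [6, theorems 8.3.4 and 8.4.1] it is also optimal for Lipschitz distance among constant depth classification trees, that is, among ultrametrics.

Section 9 of [6] turns to general trees and to Buneman's construction [3], notes its continuity, and asks in what sense it is functorial. That construction has no distortion guarantee, since it collapses the unit 4-cycle to a point. One may therefore hope for another canonical construction that does for trees what single link does for hierarchies. Theorem 1.2 excludes this, even up to a constant factor, for every notion of functoriality in which isometries are morphisms.

Moulton and Steel [9] study continuous, homogeneous, equivariant retractions onto tree metrics. They refine Buneman's tree and show that neighbour joining is discontinuous. The closest impossibility results known to me are qualitative. Culbertson, Guralnik and Stiller [4] prove that no projection onto tree metrics is functorial for all non-expansive maps. Steel, Dress and Böcker [11] use symmetry to exclude certain supertree and consensus methods. I know of no earlier unbounded lower bound on the factor lost in distortion through equivariance alone or continuity alone. For algorithms that approximate $c(d)$ without either requirement, see [2].

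Two ingredients below are borrowed. Trapping a point of a tree with the arcs of a cycle is a standard way to bound the distortion of cycles in trees; compare [10]. Building a tree from a height function is the device of Gromov's tree approximation [5], also used in [1] and [8].

## 3. Chains in trees.

### 3.1. Steps and shadows

A *chain* is a finite sequence of at least two points of $M$ in which consecutive points differ. A *step* is a consecutive pair $e=(a,b)$, and its length is $|e|=d(a,b)$. In a tree $t$ the step *covers* the points of $[a,b]_t$.

The *$t$-hull* of $Z\subseteq M$ is the smallest subtree containing $Z$. If $Z$ lies on a chain, every point $q$ of the hull is covered by a step $e$ of that chain. I call the two ends of such a step *shadows* of $q$. In a $c$-tree both are within $c|e|$ of $q$, and one is within $c|e|/2$.

Let a finite family $\mathcal T$ of $c$-trees and a chain be given. For a nonempty set $Z$ of points of the chain, consider the steps that cover a point of the $t$-hull of $Z$ for at least one $t\in\mathcal T$. Let $Z^+$ be the set of their ends and $R(Z)$ their greatest length. Then $Z\subseteq Z^+$, and both $Z^+$ and $R(Z)$ increase with $Z$.

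### 3.2. Tracing a segment

Suppose that $x\neq y$ are in $M$ and every point of $[x,y]_t$ is within $L/2$ of $M$. Then there is a chain from $x$ to $y$ whose points are within $L/2$ of $[x,y]_t$ and whose steps have $t$-length at most $L$. Indeed, the closed balls of radius $L/2$ about the points of $M$ form a finite closed cover of this connected segment.

### 3.3. Middle steps

For a $c$-tree $t$, let $\bar d$ be the largest pseudometric on $T$ that is at most $t$ on $T$ and at most $d$ on $M$. It agrees with $d$ on $M$, because $t\ge d$.

By continuity, $[x,y]_t$ contains a point at equal $\bar d$-distance from $x$ and $y$. If $x,y$ lie on a chain, a step $e$ covering this point is called a *middle step*. Both of its ends $z$ satisfy

$$\min\{d(z,x),d(z,y)\}\ge \tfrac12d(x,y)-c|e|. \tag{3.3.1}$$

## 4. The example.

Picture a closed curve that winds once around a globe while oscillating between the poles. It can be folded into a star centred at either pole. Every tree of small distortion will have to choose a pole.

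### 4.1. The construction

Put $\ell=k^2$ and $M=\mathbb Z/12k\ell\mathbb Z$, and let $\nu$ be the cyclic distance. The *latitude* $\eta$ is the function of period $4\ell$ given by

$$\eta(x)=x\quad(-\ell\le x\le\ell),\qquad \eta(x)=2\ell-x\quad(\ell\le x\le3\ell).$$

Note that $\eta(-x)=-\eta(x)$. Cut $M$ into the $3k$ *blocks* $\ell+4\ell j\le x<\ell+4\ell(j+1)$. For $x\ne y$ put

$$t_+(x,y)=2k+\begin{cases}|\eta(x)-\eta(y)|&\text{if $x,y$ are in the same block,}\\ (\ell-\eta(x))+(\ell-\eta(y))&\text{otherwise.}\end{cases} \tag{4.1.1}$$

This is a tree metric. Its tree is a star with one arm for each block, where $x$ hangs by an edge of length $k$ from the point of its arm at distance $\ell-\eta(x)$ from the centre. Put $t_-(x,y)=t_+(-x,-y)$.

Let $d$ be the largest metric below $\nu$, $t_+$ and $t_-$. It is the shortest path metric for the edge lengths $\min\{\nu,t_+,t_-\}$, and $x\mapsto-x$ is an isometry of it. Let $d_\pm$ be the largest metric below $\nu$ and $t_\pm$. Finally put

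$$d_{\pm s}=(1-s)d+s\,d_\pm\qquad(0\le s\le1).$$

This is a path from $d_-$ through $d$ to $d_+$, and $d\le d_s\le\nu$ all along it.

**4.2. Lemma.** *$c(d_s)\le2k+1$ for $-1\le s\le1$.*

*Proof.* Since $t_\pm(x,x+1)=2k+1$, we have $t_\pm\le(2k+1)\nu$. All nonzero values of $t_\pm$ lie between $2k$ and $2k+4\ell=2k(2k+1)$, so $t_\pm\le(2k+1)t_\mp$. Hence $t_\pm/(2k+1)$ lies below all three metrics that define $d$, and so below $d$. Therefore $d_{\pm s}\le t_\pm\le(2k+1)d_{\pm s}$ for $0\le s\le1$. q.e.d.

Mark the three points $a_i=4k\ell i$, $i\in\mathbb Z/3\mathbb Z$. Let $A_i$ be the arc $a_i,a_i+1,\dots,a_{i+1}$.

**4.3. Lemma.** *The latitude is 1-Lipschitz for $d$, and for all $x$*

$$\max_i d(x,A_i)\ge\ell-|\eta(x)|,\qquad \max_i d_\pm(x,A_i)\ge\min\{\ell,\ \ell\mp\eta(x)\}. \tag{4.3.1}$$

*Proof.* A function that is 1-Lipschitz for $\nu$, $t_+$ and $t_-$ is 1-Lipschitz for $d$. This applies to $\eta$. I claim that it also applies to

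$$\xi_i(x)=\min\{\ell-|\eta(x)|,\ \nu(x,A_i)/2k\}.$$

For $\nu$ this is clear. Consider $t_+$. Within a block the first term changes by at most $|\eta(x)-\eta(y)|$ and the second by at most $4\ell/2k=2k$. For points in different blocks use $0\le\xi_i\le\ell-\eta$. The case of $t_-$ is symmetric.

The function $\xi_i$ vanishes on $A_i$, and every $x$ has $\nu(x,A_i)\ge2k\ell$ for some $i$. This gives the first inequality. For the second, replace $\ell-|\eta|$ by $\ell\mp\eta$ in $\xi_i$ and use only $\nu$ and $t_\pm$. q.e.d.

### 4.4. Proof of theorem 1.2

Let $\tau$ be a tree metric with $d\le\tau\le D\nu$, where $D<2\ell/3$. Let $o$ be the common point of the three sides $[a_i,a_{i+1}]_\tau$. The distance from a point to $o$ is the largest of its distances to the three sides:

$$\tau(x,o)=\tfrac12\max_i\big(\tau(x,a_i)+\tau(x,a_{i+1})-\tau(a_i,a_{i+1})\big). \tag{4.4.1}$$

Call $x\in M$ *central* if $\tau(x,o)<\ell/3$. Each arc $A_i$ is a chain that covers $o$, so it contains a point within $D/2$ of $o$, and that point is central.

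Any two central points are at $d$-distance less than $2\ell/3$. By (4.3.1), every central point therefore has $|\eta|>\ell/3$. Since $\eta$ is 1-Lipschitz, the latitudes of all central points have the same sign. Call it the *sign of $\tau$*.

(a) An invariant tree metric of distortion less than $2\ell/3$ can be scaled to be of this kind. The involution permutes the $a_i$, so by (4.4.1) it preserves the set of central points. It also reverses latitude, which is a contradiction.

(b) Suppose that $D(\tau_s,d_s)<2\ell/3$ for all $s$. Scale continuously so that $\min\tau_s/d_s=1$. Then every $\tau_s$ has a sign. By (4.4.1) a central point stays central under a small change of $s$, so the sign is locally constant, and hence constant. But the second inequality of (4.3.1) makes it positive at $s=1$ and negative at $s=-1$. q.e.d.

### 4.5. Approximate symmetry

The obstruction survives if invariance is only approximate. Suppose that $D(\tau,d)=D$ and that the involution changes every $\tau$-distance by a factor of at most $\kappa\geq 1$. Then

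$$\kappa^2D\ge k^2/3. \tag{4.5.1}$$

To see this, assume $d\le\tau\le Dd$ and $D<2\ell/3$. Let $\tau'$ be the mirror image of $\tau$, and let $o'$ be the common point of its three sides. Choose $x$ with $\tau(x,o)\le D/2$, so that $\tau'(-x,o')\le D/2$.

Trace a side of $\tau'$ by 3.2 with $L=D$. In $\tau$ the resulting chain covers $o$, so one of its points $v$ has $\tau(v,o)\le\kappa D/2$. Then $\tau'(v,x)\le\kappa^2D$. This holds for all three sides, so $\tau'(x,o')\le\kappa^2D+D/2$. Hence $2\ell/3<d(x,-x)\le2\kappa^2D$.

## 5. Trees from height functions.

### 5.1. The construction

Let $u$ be a metric on $M$ and let $h:M\to\mathbb R$ be 1-Lipschitz for $u$. Give a step $(a,b)$ the *level* $\frac12(h(a)+h(b)-u(a,b))$. For $x\neq y$, let $\mu(x,y)$ be the maximum, over all chains from $x$ to $y$, of the lowest level of a step. Put

$$\tau[h,u](x,y)=h(x)+h(y)-2\mu(x,y). \tag{5.1.1}$$

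We have $\mu(x,y)\le\min\{h(x),h(y)\}$ and $\mu(x,z)\ge\min\{\mu(x,y),\mu(y,z)\}$. So the half-lines $(-\infty,h(x)]$ can be glued along the half-lines $(-\infty,\mu(x,y)]$. The result is a tree whose tips have the distances (5.1.1).

Thus $\tau[h,u]$ is a tree metric as soon as it is positive on distinct points. It is at most $u$, increasing in $u$, continuous in $(h,u)$, and compatible with relabelling.

For a step $e=(a,b)$ write $h(e)=\max\{h(a),h(b)\}$. Call $h$ *$K$-good* if it is $K$-Lipschitz for $d$ and every chain from $x$ to $y\ne x$ has a step $e$ with

$$h(e)-K|e|\le\max\{h(x),h(y)\}-\tfrac14d(x,y). \tag{5.1.2}$$

For $u=2Kd$ the left side bounds the level of $e$ from above. Together with $\mu(x,y)\le\min\{h(x),h(y)\}$, this shows that a $K$-good $h$ satisfies

$$\tfrac14d\le\tau[h,2Kd]\le2Kd. \tag{5.1.3}$$

**5.2. Lemma.** *Let $h$ be the maximum of finitely many functions $t(\cdot,p)+\mathrm{const}$, where each $t$ is a $c$-tree and $p$ is a point of its tree. Then $h$ is $9c^3$-good.*

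*Proof.* Clearly $h$ is $c$-Lipschitz. Let $\mathcal T$ be the family of trees involved. Take a chain from $x$ to $y$ and put $r=R(\{x,y\})$. Let $z$ be a shadow of a point $q\in[x,y]_{t_0}$, where $t_0\in\mathcal T$, and let $t\in\mathcal T$ be arbitrary.

Trace $[x,y]_t$ by 3.2 with $L=cr$. The new chain has steps of length at most $cr$ and covers $q$ in $t_0$. So one of its points $v$ has $t_0(v,q)\le c^2r/2$. It follows that some $w\in[x,y]_t$ satisfies

$$t(z,w)\le c\,(cr+c^2r/2)+cr/2\le2c^3r.$$

For any $p$, the point $w$ lies on $[p,x]_t$ or on $[p,y]_t$. Applying this to each function in the maximum gives

$$h(z)\le\max\{h(x),h(y)\}-\min\{d(z,x),d(z,y)\}+4c^3r. \tag{5.2.1}$$

If $5c^3r\le d(x,y)/4$, a middle step satisfies (5.1.2). Otherwise a step that realizes $R(\{x,y\})$ does. q.e.d.

### 5.3. Proof of theorem 1.4

Write $c=c(d)$ and let $\Delta$ be the diameter of $d$. For a tree metric $t$, let $t^d$ be its least multiple that is at least $d$. Put

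$$h_d(x)=\max_t\Big(\max_y t^d(x,y)-2\Delta\,D(t,d)\Big). \tag{5.3.1}$$

The bracket is at most $-\Delta D(t,d)$, and for an optimal $t$ it exceeds $-2\Delta c$. So only trees with $D(t,d)<2c$ matter. Locally in $d$ the maximum can therefore be taken over a fixed compact set of trees. Hence it is attained and is continuous in $d$.

In a tree, $\max_y t(x,y)$ is the distance from $x$ to the midpoint of a diameter, plus a constant. Choose one maximizer in (5.3.1) for each $x$. Then lemma 5.2 shows that $h_d$ is $72c^3$-good. It is also $2c$-Lipschitz.

If $d$ is a tree metric, then $t=d$ is a maximizer for every $x$. The level of a step for $u=d$ is then, up to a constant, the distance from its segment to the midpoint of a diameter. So the one-step chain is optimal in 5.1, and $\tau[h_d,d]=d$.

Let $\lambda$ be the larger of 1 and the Lipschitz constant of $h_d$, and put $\theta=\min\tau[h_d,\lambda d]/d$. Fix a continuous $\psi:[0,\infty)\to[0,1]$ that equals 1 on $[0,\frac14]$ and 0 on $[1,\infty)$. Define

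$$F(d)=\tau\big[h_d,\ \big(\lambda+(144c^3-\lambda)\psi(\theta)\big)d\big].$$

This method is continuous, equivariant and homogeneous, and it fixes tree metrics. It satisfies $F(d)\le144c^3d$. It also satisfies $F(d)\ge d/4$, by monotonicity if $\theta\ge\frac14$ and by (5.1.3) otherwise. q.e.d.

## 6. Comparing two trees.

The factor $c^3$ in (5.2.1) arises because a point near the path from $x$ to $y$ in one tree can sit at the end of a long side branch in another. The remedy is to count only length that every tree of the family is forced to have.

Fix a finite family $\mathcal T$ of $c$-trees and $t_0,t_1\in\mathcal T$. Write $T_0,T_1$ for their trees and $[\ ,\ ]_0$, $[\ ,\ ]_1$ for their segments. The pseudometric $\bar d$ of 3.3 is taken on $T_0$. On $M$ each of $t_0,t_1$ is at most $c$ times the other.

**6.1. Lemma.** *Let $x,y,z,v$ lie on a chain, and let $q\in T_0$ and $w\in T_1$. Suppose that $t_0(v,q)\le cr$ and $t_1(z,w)\le cr$, and that all steps covering $q$ or $w$ have length at most $r$. Assume either*

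*(i) $q\in[x,z]_0$ and $w\in[x,v]_1$, or*

*(ii) $q\in[x,z]_0\cap[y,z]_0$ and $w\in[x,y]_1$.*

*Then $t_0(z,q)\le2c^2r$ or $t_1(v,w)\le2c^2r$. In both cases $\bar d(z,q)\le4c^2r$.*

*Proof.* Since $[x,y]_1\subseteq[x,v]_1\cup[y,v]_1$, case (ii) reduces to case (i). In case (i) we may assume $v\ne x$, as otherwise $w=v$. Follow the chain from $x$ towards $v$, up to the first step $(a,a')$ that covers $q$ or $w$.

Suppose that it covers $w$. Then $t_1(a,z)\le2cr$, so $t_0(a,z)\le2c^2r$. No earlier step covers $q$, so $a=x$ or $q\notin[x,a]_0$. Either way $q\in[a,z]_0$, and $t_0(z,q)\le2c^2r$.

If the step covers $q$, the symmetric argument gives $t_1(v,w)\le2c^2r$. In that case $\bar d(z,q)\le t_1(z,v)+t_0(v,q)\le4c^2r$. q.e.d.

### 6.2. The gain of a segment

A segment $I\subseteq T_0$ *has mesh $r$* if there are a chain and a set $Z$ of its points such that $I$ lies in the $t_0$-hull of $Z$ and $R(Z^+)\le r$. Its subsegments then have mesh $r$ too.

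A *selection* on $[p,q]_0$ is a finite, possibly empty, family of nondegenerate subsegments $I_i=[p_i,q_i]_0$ with disjoint interiors, each given with a mesh $r_i$. Let $U$ be the length of the part of $[p,q]_0$ outside the $I_i$. The *value* of the selection is

$$\sum_i\big(\bar d(p_i,q_i)-30c^2r_i\big)-cU. \tag{6.2.1}$$

The *gain* $g(p,q)$ is the supremum of these values. Clearly $-c\,t_0(p,q)\le g(p,q)\le t_0(p,q)$. The next lemma bounds the gain in terms of any other tree of the family, with no constant factor in front of that tree's distance.

**6.3. Lemma.** *For all $t_1\in\mathcal T$, $p,q\in T_0$ and $a,a'\in M$,*

$$g(p,q)\le t_1(a,a')+c\,t_0(a,p)+c\,t_0(a',q). \tag{6.3.1}$$

*Proof.* Identify $[p,q]_0$ with a real interval, and let $\sigma$ be the nearest point projection of $T_0$ onto it. On $M$ the function $\sigma$ is $c$-Lipschitz for $t_1$. Extend it from $M$ to a $c$-Lipschitz function $f:T_1\to\mathbb R$.

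Take a selection $I_1,\dots,I_N$, listed in order, with $p_i<q_i$. We may assume $N\ge1$. Put $\varepsilon_i=c^2r_i$ and $S=\sum\varepsilon_i$.

For each $i$, all shadows are taken on a chain that witnesses the mesh of $I_i$. Let $x_i,y_i$ be shadows of $p_i,q_i$, and put $J_i=[x_i,y_i]_1$. By the definition of mesh, the steps of that chain covering points of $I_i$ or $J_i$ have length at most $r_i$. Thus a shadow $z$ of a point $w\in J_i$ satisfies

$$t_1(z,w)\le cr_i,\qquad|f(w)-\sigma(z)|\le\varepsilon_i. \tag{6.3.2}$$

Let $J_i^\circ$ consist of the points of $J_i$ at distance more than $2\varepsilon_i$ from both ends.

*Claim A. $f(J_i^\circ)\subseteq[p_i-3\varepsilon_i,\ q_i+3\varepsilon_i]$.*

Let $w\in J_i^\circ$ have shadow $z$. From $4\varepsilon_i<t_1(x_i,y_i)\le c(q_i-p_i+2cr_i)$ we get $q_i-p_i>2cr_i$, so $\sigma(x_i)<q_i$.

Suppose that $\sigma(z)>q_i+2\varepsilon_i$. Then $q_i\in[x_i,z]_0$. Lemma 6.1(i), applied with $x_i,y_i,q_i$ in the roles of $x,v,q$, gives $t_0(z,q_i)\le2\varepsilon_i$ or $t_1(y_i,w)\le2\varepsilon_i$. Both are false. Symmetrically $\sigma(z)\ge p_i-2\varepsilon_i$. Now use (6.3.2).

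*Claim B. If $w\in J_i$ has shadow $z$ and $p_i+3\varepsilon_i\le f(w)\le q_i-3\varepsilon_i$, then $\bar d(z,f(w))\le5\varepsilon_i$.*

By (6.3.2), $\sigma(z)$ is a point of $I_i$ strictly between $\sigma(x_i)$ and $\sigma(y_i)$. So it lies on both $[x_i,z]_0$ and $[y_i,z]_0$. Lemma 6.1(ii), with $v$ a shadow of $\sigma(z)$, gives $\bar d(z,\sigma(z))\le4\varepsilon_i$. Use (6.3.2) again.

Next I find long disjoint segments in $T_1$. Let $B$ be the union, over all $j$, of the open intervals of radius $3\varepsilon_j$ about $p_j$ and $q_j$. Its length is at most $12S$. None of the centres is interior to $I_i$, so $I_i\setminus B$ is empty or a closed interval $[\alpha_i,\beta_i]$.

Suppose that $\alpha_i<\beta_i$. Then $f(x_i)<\alpha_i$ and $f(y_i)>\beta_i$. So $J_i$ contains an open segment $E_i$ on which $\alpha_i<f<\beta_i$, and at whose ends $f$ equals $\alpha_i$ and $\beta_i$. Apply claim B and (6.3.2) at both ends, and use $t_1\ge d$ for the two shadows. Writing $|\cdot|$ for length, we get $|E_i|\ge\bar d(\alpha_i,\beta_i)-12\varepsilon_i$, and hence

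$$|E_i|\ge\bar d(p_i,q_i)-|B\cap I_i|-12\varepsilon_i.$$

In the remaining cases this inequality holds with $E_i=\emptyset$. Summing gives

$$\sum|E_i|\ge\sum\bar d(p_i,q_i)-24S. \tag{6.3.3}$$

The values of $f$ show that the $E_i$ are pairwise disjoint. By claim A they also show that $E_i$ misses $J_j^\circ$ for $j\ne i$.

Finally consider the closed walk $a,x_1,y_1,\dots,x_N,y_N,a',a$ in $T_1$. In a tree, each segment of a closed walk lies in the union of the others. Hence all the $E_i$ lie in the union of the following sets:

- the segment $[a,a']_1$;
- the sets $J_j\setminus J_j^\circ$, of total length at most $4S$;
- the segments $[a,x_1]_1$, $[y_j,x_{j+1}]_1$ and $[y_N,a']_1$, which by $t_1\le ct_0$ have total length at most $c\,t_0(a,p)+c\,t_0(a',q)+cU+2S$.

Comparison with (6.3.3) bounds the value (6.2.1) by the right side of (6.3.1). q.e.d.

## 7. Convex height functions.

### 7.1. Definition

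Keep the family $\mathcal T$. Call $h:M\to\mathbb R$ *convex* if it is $c^2$-Lipschitz for $d$ and if, for every chain, all $x\ne y$ on it and all $z\in\{x,y\}^+$,

$$h(z)\le\max\{h(x),h(y)\}-\min\{d(z,x),d(z,y)\}+76c^2R(\{x,y\}^{++}). \tag{7.1.1}$$

Adding a constant preserves convexity, and so does taking a finite maximum.

**7.2. Proposition.** *Let $t_0\in\mathcal T$ and $\rho\in T_0$. Then $h=g(\rho,\cdot)$, restricted to $M$, is convex.*

*Proof.* Let $q\in[\rho,q']_0$. Selections on $[\rho,q]_0$ and $[q,q']_0$ can be concatenated. Conversely, a selection on $[\rho,q']_0$ can be cut at $q$. If $q$ is interior to a selected segment with far end $p$, shortening that segment to end at $q$ loses at most $\bar d(q,p)$. Therefore

$$g(q,q')\le h(q')-h(q)\le\sup_{p\in[q,q']_0}\big(\bar d(q,p)+g(p,q')\big). \tag{7.2.1}$$

In particular $h$ is $c$-Lipschitz on $T_0$, and so $c^2$-Lipschitz for $d$. If moreover $[q,q']_0$ has mesh $r$, then

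$$h(q)\le h(q')-\bar d(q,q')+30c^2r. \tag{7.2.2}$$

Now take a chain and $x,y,z$ as in 7.1. Put $r=R(\{x,y\}^{++})$ and $\varepsilon=c^2r$. The point $z$ is a shadow of some $w\in[x,y]_1$, for some $t_1\in\mathcal T$. Let $b$ be the point of $[x,y]_0$ nearest to $z$. The segments $[x,y]_0$ and $[b,z]_0$ lie in the $t_0$-hull of $\{x,y\}^+$, so both have mesh $r$.

Every $q\in[b,z]_0$ satisfies

$$\bar d(q,z)\le4\varepsilon,\qquad g(q,z)\le4\varepsilon. \tag{7.2.3}$$

Indeed, apply lemma 6.1(ii) with $v$ a shadow of $q$. This gives the first bound. If $t_0(z,q)\le2\varepsilon$, the second is immediate. Otherwise $t_1(v,w)\le2\varepsilon$, and lemma 6.3 gives $g(q,z)\le t_1(v,z)+c\,t_0(v,q)\le4\varepsilon$.

Let $m$ be the point of $[b,z]_0$ nearest to $\rho$. It lies on $[\rho,z]_0$ and on $[\rho,b]_0$, while $b$ lies on $[\rho,x]_0$ or on $[\rho,y]_0$. So (7.2.1)–(7.2.3) give

$$h(z)\le h(m)+12\varepsilon,\qquad h(m)\le h(b)+30\varepsilon,$$

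$$h(b)\le\max\{h(x),h(y)\}-\min\{d(z,x),d(z,y)\}+34\varepsilon.$$

Their sum is (7.1.1). q.e.d.

**7.3. Lemma.** *Let $h$ be convex. If $x\ne y$ lie on a chain, the chain has a step $e$ with*

$$|e|\ge R(\{x,y\}^{++}),\qquad h(e)\le\max\{h(x),h(y)\}+608c^2|e|. \tag{7.3.1}$$

*Consequently $h$ is $700c^2$-good.*

*Proof.* Put $Z_0=\{x,y\}$, $Z_{j+1}=Z_j^+$ and $r_j=R(Z_j)$. A hull of $Z_j$ is the union of the segments between its pairs of distinct points. So (7.1.1) gives

$$\max_{Z_{j+1}}h\le\max_{Z_j}h+76c^2r_{j+2}.$$

The $r_j$ are bounded, so some $N\ge2$ maximizes $2^{-j}r_j$ over $j\ge2$. Then $r_2+\dots+r_{N+2}\le8r_N$. A step that realizes $r_N$ has its ends in $Z_{N+1}$, and therefore satisfies (7.3.1).

If $77c^2r_2>d(x,y)/4$, this step satisfies (5.1.2) with $K=700c^2$. Otherwise a middle step does, by (3.3.1) and (7.1.1). q.e.d.

### 7.4. Proof of theorem 1.3(a)

Put $c=c(d)$ and let $G$ be the isometry group of $d$. Take for $\mathcal T$ the $G$-orbit of one $c$-tree. The class of convex functions is then $G$-invariant, and by 7.2 it contains some $h$.

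The function $H=\max_{\pi\in G}h\circ\pi$ is convex and $G$-invariant. Hence $\tau[H,1400c^2d]$ is $G$-invariant. By 7.3 and (5.1.3) it is a tree metric of distortion at most $5600c^2$. q.e.d.

For part (b) the function of 7.2 has to be joined to an ordinary distance function through good functions.

**7.5. Lemma.** *With $t_0,\rho,h$ as in 7.2, the function $H=\min\{h,\ t_0(\rho,\cdot)+s\}$ is $700c^2$-good for every real $s$.*

*Proof.* The Lipschitz condition is clear. Take a chain from $x$ to $y\ne x$, and let $m$ be the point of $[x,y]_0$ nearest to $\rho$. By symmetry assume $\bar d(x,m)\ge d(x,y)/2$. Let $e^*$ be a step that covers $m$.

If $H(x)=t_0(\rho,x)+s$, then $H(e^*)-c|e^*|\le H(x)-d(x,y)/2$, and we are done.

Suppose that $H(x)=h(x)$. One end $a$ of $e^*$ has $m\in[x,a]_0$, and $a\ne x$ because $m\ne x$. Put $r=R(\{x,a\}^{++})$, so that $r\ge|e^*|$. By (7.2.2) and the Lipschitz bound on $T_0$,

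$$h(e^*)\le h(x)-\tfrac12d(x,y)+31c^2r.$$

Recall that $H\le h$. If $31c^2r\le d(x,y)/4$, the step $e^*$ satisfies (5.1.2) for $H$. Otherwise apply (7.3.1) to $x$ and $a$. Since $h(a)\le h(x)+31c^2r$, it gives a step $e$ with $|e|\ge r$ and $h(e)\le h(x)+639c^2|e|$. This step satisfies (5.1.2) for $H$. q.e.d.

### 7.6. Proof of theorem 1.3(b)

Fix $\rho\in M$. First let $t_0,t_1$ be two $c$-trees for one metric. Put $\mathcal T=\{t_0,t_1\}$, and let $h_0,h_1$ be the convex functions that 7.2 attaches to them. As $s$ ranges over a large interval, the three families

$$\min\{h_0,\ t_0(\rho,\cdot)+s\},\qquad\max\{h_0,\ h_1+s\},\qquad\min\{h_1,\ t_1(\rho,\cdot)+s\},$$

together with changes of additive constants, form a path from $t_0(\rho,\cdot)$ to $t_1(\rho,\cdot)$. By 7.3 and 7.5, every function on this path is $700c^2$-good.

Now subdivide $[0,1]$ at points $s_i$ so that on each piece $[s_i,s_{i+1}]$ the metric $d_s$ is within a factor $1.01$ of $d_{s_i}$. Choose a $c$-tree $t_i$ for each $d_{s_i}$. On a given piece put $d'=d_{s_i}/1.01$. Then $d'\le d_s\le1.01^2d'$, and both $t_i$ and $t_{i+1}$ are $1.01^2c$-trees for $d'$.

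Put $K=700\cdot1.01^4c^2$. By the first paragraph, $t_i(\rho,\cdot)$ is joined to $t_{i+1}(\rho,\cdot)$ over this piece by functions $H_s$ that are $K$-good for $d'$. These paths agree at the points $s_i$, so $\tau_s=\tau[H_s,2Kd_s]$ is continuous on $[0,1]$. By monotonicity and (5.1.3),

$$\tfrac14d'\le\tau_s\le2Kd_s.$$

Its distortion is therefore at most $5600\cdot1.01^6c^2<6000c^2$. q.e.d.

## 8. Open problems.

A. Theorems 1.2(b) and 1.4 place the best exponent for a globally continuous method between 2 and 3. Is it 2? By 1.3(b), no single path of metrics can prove a larger exponent. The difficulty in extending 7.6 is that convexity depends on the family $\mathcal T$.

B. The worst factor lost through symmetry on $n$ points lies between the orders $n^{1/3}$ and $n^{1/2}$. What is its true order?

C. Can an invariant tree of distortion $O(c(d)^2)$ be found in polynomial time?
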